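\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title[Guaranteed bounds for the global minimum]
{Guaranteed bounds for the global minimum of semilinear time-periodic
parabolic optimization problems, with near-best meshes for almost every target}
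\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive guaranteed lower and upper bounds for the global minimum of two
tracking type cost functionals subject to a semilinear time-periodic parabolic
equation in two or three space dimensions. The nonlinearity has a bounded
Lipschitz derivative, and it has to be monotone only if the control is
constrained. The problems are in general nonconvex, and no smallness or second
order condition is assumed. The bounds come from a search over a number of
parameters that does not depend on the accuracy. For every target, an enclosure
of width $\varepsilon$ needs a number of uniquely solvable subproblems that is
polynomial in $1/\varepsilon$. If the target is perturbed in a fixed finite
dimensional space, $O(\log(1/\varepsilon))$ subproblems suffice, both on average
and for almost every perturbation. The subproblems are solved by an adaptive
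multiharmonic finite element method with one mesh per Fourier mode. For almost
every target in the above sense, the global minimum is then certified on spaces
that are, up to constants, no larger than the best ones for approximating the
minimizer, its adjoint state and their fluxes to accuracy $\sqrt\varepsilon$.
We count unknowns and assume exact integration. The constants may be exponential
in the number of search parameters.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This work provides computable, guaranteed lower bounds (minorants) and upper
bounds (majorants) for the \emph{global} minimum of nonconvex parabolic
optimization problems with time-periodic conditions. It also estimates how many
unknowns are needed to bring the two bounds within a distance $\varepsilon$.

For a linear state equation, majorants were derived by Langer, Repin and
Wolfmayr \cite{LRW}. Minorants are due to Wolfmayr \cite{W}, who treats both a
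desired state and a desired gradient. These papers use the multiharmonic finite
element method (MhFEM), that is, Fourier series in time and finite elements for
the Fourier coefficients. They propose an adaptive version (AMhFEM) that selects
the modes and a separate mesh for each mode, but they do not analyze it. Much of
the interest in the MhFEM comes from nonlinear equations, see \cite{BLS}. There
the modes are coupled and the optimization problem is nonconvex. A small
residual in the optimality system no longer yields a lower bound for the optimal
cost, since the computed point may be far from every global minimizer.

We treat semilinear equations whose nonlinearity has a bounded Lipschitz
derivative. Either the control is unconstrained, in which case the periodic
state equation may have several solutions, or the nonlinearity is monotone and
the control lies in a closed convex set. The cost parameter $\lambda>0$ is
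arbitrary. We prove the following.
\begin{itemize}
\item[(a)] For every square integrable target, the global minimum is enclosed to
width $\varepsilon$ by means of $O(\varepsilon^{-n/2})$ uniquely solvable
subproblems, where $n$ does not depend on $\varepsilon$
(Theorem~\ref{thm:bounds}).
\item[(b)] If any given target is perturbed in the unit ball of a fixed finite
dimensional space, the number of subproblems is $O(\log(1/\varepsilon))$, on
average and for almost every perturbation (Theorem~\ref{thm:count}).
\item[(c)] For almost every such target, all spaces built by the AMhFEM have at
most $CN(c_1\varepsilon)+O(1)$ unknowns. Here $N(s)$ is the size of the smallest
multiharmonic space on whose meshes the optimal state, the adjoint state and
their fluxes can be approximated with squared error $s$. If $N(s)=O(s^{-r})$,
then all linear systems together have $O(\varepsilon^{-r})$ unknowns
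(Theorem~\ref{thm:main}).
\end{itemize}
Statement (c) is the main result. It says that a certificate of global
optimality is obtained at the rate at which one could approximate the minimizer
if it were known. For a linear state equation no search is needed, and we obtain
instance optimal enclosures for every target (Theorem~\ref{thm:linear}).

Global minimizers of semilinear control problems need not be unique \cite{Pi}.
Ahmad Ali, Deckelnick and Hinze \cite{ADH} certify global optimality in the
elliptic case when the adjoint state is small enough. Houska and Chachuat
\cite{HC} give a complete search in Hilbert spaces, in which the number of
branching variables grows as the tolerance decreases. Our reduction to a fixed
number of parameters is of Lyapunov--Schmidt type, as in Cesari's method for
periodic solutions \cite{Ce}. Branching only in the nonconvex directions is
known from quadratic programming \cite{Va}, and the role of second order bounds
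from \cite{DK}. Generic quadratic growth for convex problems is studied in
\cite{DL}, and our averaging argument uses Minty's parametrization \cite{Mi}.
Residual bounds for linear-quadratic optimality systems with control constraints
can be found in \cite{GKVW}.

Instance optimality without coarsening was proved for the two-dimensional
Poisson problem in \cite{DKS}, from where we take the idea of a lower diamond
estimate. An instance optimal method with coarsening for the heat equation,
which also works with a common price per element, is presented in \cite{FGN}.
Optimality with independent meshes for stochastic Galerkin methods is studied in
\cite{BEV}. We use the weights of Verf\"urth \cite{Ve}, the modified indicators
of tree approximation \cite{BD,Bi}, the iterative Galerkin method \cite{CW}, and
a weak form of the quasi-orthogonality of \cite{Fe,FN}. We are not aware of an
earlier method that certifies the global minimum of a nonconvex PDE-constrained
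problem at the best approximation rate without a smallness assumption.

Our results concern the dependence on $\varepsilon$. The constants may be
exponential in $n$, and $n$ grows as $\lambda$ decreases. We count unknowns and
not arithmetic operations. Integrals, Fourier coefficients and the remainders of
Fourier series are assumed to be evaluated exactly.

Section~\ref{sec:problem} introduces the two optimization problems. The bounds
are derived in Section~\ref{sec:bounds}, where the subproblems are also counted.
Section~\ref{sec:amhfem} contains the AMhFEM and its analysis. Both parts are
combined in Section~\ref{sec:complexity}, and Section~\ref{sec:concl} lists open
questions.

\section{The state equation, two cost functionals and the optimality system}
\label{sec:problem}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded polyhedral Lipschitz
domain with Friedrichs constant $C_F$. Let $Q=\Omega\times(0,T)$ and
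$\omega=2\pi/T$. The state equation is
\begin{equation}\label{eq:pde}
\sigma\,\partial_t y-\nabla\cdot(\nu\nabla y)+f(\boldsymbol x,t,y)=u
\ \text{ in }Q,\qquad
y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y(T).
\end{equation}
The measurable coefficients satisfy
$0<\underline\sigma\le\sigma(\boldsymbol x)\le\overline\sigma$ and, after a
rescaling, $1\le\nu(\boldsymbol x)\le\overline\nu$. The function $f$ is
measurable in $(\boldsymbol x,t)$ and differentiable in $y$, and we omit its
first two arguments. We assume
\begin{equation}\label{eq:f}
f(0)\in L^2(Q),\qquad |f'(s)|\le L_f,\qquad |f'(s)-f'(s')|\le L_f|s-s'|
\qquad\forall\,s,s'\in\mathbb R .
\end{equation}

\subsection{Preliminaries}

We write $\|\cdot\|$ for $L^2$-norms, and $\langle\cdot,\cdot\rangle$ for the
inner product of $L^2(Q)$ and for duality pairings. Fourier series are
normalized as
\[
v=T^{-1/2}\Big(v_0+\sqrt2\,\mathrm{Re}\sum_{k\ge1}v_ke^{ik\omega t}\Big),
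\qquad\text{so that}\qquad \|v\|^2=\sum_{k\ge0}\|v_k\|^2 .
\]
The spaces $V=H^{1,1/2}_{0,per}(Q)$, in which $v_k\in H^1_0(\Omega)$, and
$Z=H^{0,1/4}_{per}(Q)$ carry the norms
\[
\|v\|_V^2=\sum_{k\ge0}\big(\|\nabla v_k\|^2+k\omega\underline\sigma\|v_k\|^2\big),
\qquad
\|v\|_Z^2=\sum_{k\ge0}(1+k)^{1/2}\|v_k\|^2 .
\]
The weak form of \eqref{eq:pde} is $Ay+f(y)=u$, where $A\colon V\to V^*$ is
given by
\[
\langle Av,z\rangle=\sum_{k\ge0}\mathrm{Re}\int_\Omega
\big(\nu\nabla v_k\cdot\nabla\bar z_k+ik\omega\sigma v_k\bar z_k\big)
\,d\boldsymbol x .
\]
Let $H$ multiply the modes $k\ge1$ by $1+i$ and leave $v_0$ unchanged. Its
adjoint $H^*$ multiplies these modes by $1-i$. Since
$\mathrm{Re}\,(1-i)(a+ib)=a+b$ for real $a,b$, we have
\begin{equation}\label{eq:coerc}
\langle Av,v\rangle\ge\|\nabla v\|^2,\qquad
\langle Av,Hv\rangle=\langle AH^*v,v\rangle\ge\|v\|_V^2 .
\end{equation}

\begin{lemma}\label{lem:prelim}
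\emph{(i)} If $f'\ge0$, then $A+f\colon V\to V^*$ has a Lipschitz continuous
inverse. For measurable $b$ with $0\le b\le L_f$, the operators $A+b$ and
$A^*+b$ have uniformly bounded inverses.

\emph{(ii)} We have $\int_Q|v\,v'z|\le C\|v\|_V\|v'\|_V\|z\|_Z$.

\emph{(iii)} For every $\epsilon>0$ there is a projection $P$ of finite rank,
orthogonal in $L^2(Q)$, $Z$ and $Z^*$, with $\|v-Pv\|_Z\le\epsilon\|v\|_V$. In
particular, $V\subset Z$ and $Z^*\subset V^*$ are compact embeddings.
\end{lemma}

\begin{proof}
(i) For $e=y-y'$, \eqref{eq:coerc} gives
$\langle Ae+f(y)-f(y'),(H+\sqrt2L_fC_F^2)e\rangle\ge\|e\|_V^2$. The multiplier
is an isomorphism of $V$, so Zarantonello's theorem on strongly monotone
Lipschitz operators applies. The choice $f(y)=by$ and duality give the second
claim.

(ii) Interpolation in each mode yields
$V\subset H^{1/8}(0,T;H^{3/4}(\Omega))$. For $d\le3$, this space is embedded in
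$L^{8/3}(0,T;L^4(\Omega))$. Moreover, $Z\subset L^4(0,T;L^2(\Omega))$. Now apply
H\"older's inequality.

(iii) Let $P$ delete the modes $k>k_0$ and project the others onto piecewise
constants on a simplicial mesh of size $h$. By Poincar\'e's inequality, the
estimate holds with $\epsilon^2$ equal to the larger of $(1+k_0)^{1/2}h^2$ and
$\sup_{k>k_0}(1+k)^{1/2}/(k\omega\underline\sigma)$.
\end{proof}

\subsection{Optimization problems I and II}

We minimize
\[
\cJ(y,u)=\frac12\|Dy-g\|^2+\frac\lambda2\|u\|^2
\]
over all \emph{feasible pairs}, that is, all $(y,u)\in V\times U$ with
$Ay+f(y)=u$. As in \cite{W}, problem~I has $D=\mathrm{id}$ and a desired state
$g\in L^2(Q)$, and problem~II has $D=\nabla$ and a desired gradient
$g\in[L^2(Q)]^d$. The infimum is denoted by $\cJ^*$. Throughout, one of the
following conditions is assumed:
\begin{itemize}
\item[(A)] $U=L^2(Q)$;
\item[(B)] $U\subset L^2(Q)$ is nonempty, closed and convex, and $f'\ge0$.
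\end{itemize}
Case (B) includes pointwise box constraints in $Q$. We fix $\Gamma>1$ and
consider targets with $\|g\|\le\Gamma$. Constants $C$ may depend on
$\Omega,\sigma,\nu,\omega,\lambda,f,U$ and $\Gamma$, but not on $g$ or on any
tolerance. The constants that enter the algorithms can be read off from the
proofs in terms of these data and of standard embedding and interpolation
constants.

\subsection{The optimality system}

Let $u(p)$ be the $L^2$-projection of $-p/\lambda$ onto $U$. It minimizes
$\frac\lambda2\|u\|^2+\langle u,p\rangle$ over $U$, and we call the minimal
value $G(p)$. On $W=V\times V$, with dual norm $\|\cdot\|_*$, we define for
$w=(y,p)$
\begin{align*}
\cL(w)&=\tfrac12\|Dy-g\|^2-\langle Ay+f(y),p\rangle+G(p),\\
\langle F(w),(z,\chi)\rangle&=\langle Dy-g,Dz\rangle-\langle Az+f'(y)z,p\rangle
+\langle Ay+f(y)-u(p),\chi\rangle .
\end{align*}
Put $\cD(u,p)=\frac\lambda2\|u\|^2+\langle u,p\rangle-G(p)$. This quantity is
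nonnegative on $U$ and vanishes at $u=u(p)$. In case (A) it equals
$\frac\lambda2\|u-u(p)\|^2$.

Let $(y,u)$ be feasible, let $w=(\eta,\zeta)\in W$ be arbitrary, and put
$e=y-\eta$. Adding $\langle u-Ay-f(y),\zeta\rangle=0$ to $\cJ(y,u)$ and
expanding gives
\begin{equation}\label{eq:identity}
\cJ(y,u)=\cL(w)+\langle F(w),(e,0)\rangle+\tfrac12\|De\|^2+\cD(u,\zeta)
-\langle\zeta,f(y)-f(\eta)-f'(\eta)e\rangle .
\end{equation}
By \eqref{eq:f} and Lemma~\ref{lem:prelim}(ii), the last term is bounded in
modulus by $C\|\zeta\|_V\|e\|_V^2$.

\begin{lemma}\label{lem:exist}
A global minimizer exists. There is a constant $R>0$ such that every global
minimizer $(y^*,u^*)$ has an adjoint state $p^*$ with $u^*=u(p^*)$,
$F(y^*,p^*)=0$ and $\|y^*\|_V,\|p^*\|_V\le R$.
\end{lemma}

\begin{proof}
There is a feasible pair that does not depend on $g$. In case (A) take
$(0,f(0))$, and in case (B) use Lemma~\ref{lem:prelim}(i). On the corresponding
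sublevel set, $\|y\|$ and $\|u\|$ are bounded. Hence so is
$\|y\|_V=\|A^{-1}(u-f(y))\|_V$. Existence follows from the compactness of
$V\subset L^2(Q)$.

In case (A), put $p^*=-\lambda u^*$. We differentiate $\cJ(y,Ay+f(y))$ at $y^*$
in a direction $z\in V$ with $Az\in L^2(Q)$ and obtain
\begin{equation}\label{eq:adj}
\langle Az,p^*\rangle=\langle Dy^*-g,Dz\rangle-\langle f'(y^*)p^*,z\rangle .
\end{equation}
The right-hand side equals $\langle Az,\tilde p\rangle$ for some $\tilde p$ with
$\|\tilde p\|_V\le C$. As $Az$ runs through all of $L^2(Q)$, we get
$p^*=\tilde p$.

In case (B), define $p^*$ by \eqref{eq:adj} for all $z\in V$, using
Lemma~\ref{lem:prelim}(i). Let $v\in U$ and $u_s=u^*+s(v-u^*)$, with state
$y_s$. Then $\|y_s-y^*\|_V=O(s)$, and \eqref{eq:identity} with $w=(y^*,p^*)$
gives
\[
0\le\cJ(y_s,u_s)-\cJ^*=\cD(u_s,p^*)-\cD(u^*,p^*)+O(s^2).
\]
Thus $u^*$ minimizes the convex function $\cD(\cdot,p^*)$ over $U$.
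\end{proof}

\begin{lemma}\label{lem:feasible}
For every $w=(\eta,\zeta)\in W$ with $\|\zeta\|_V\le R$ there is a feasible pair
with
\[
\|y-\eta\|_V\le C\|F(w)\|_*,\qquad \cJ(y,u)\le\cL(w)+C\|F(w)\|_*^2 .
\]
In case \emph{(B)} one can take $u=u(\zeta)$.
\end{lemma}

\begin{proof}
The residual $r=A\eta+f(\eta)-u(\zeta)$ satisfies $\|r\|_{V^*}\le\|F(w)\|_*$. In
case (B), let $y$ be the state of $u=u(\zeta)$. In case (A), let
$y=\eta-A^{-1}r$ and $u=u(\zeta)+f(y)-f(\eta)$. In both cases
$\|y-\eta\|_V\le C\|r\|_{V^*}$ and $\cD(u,\zeta)\le C\|r\|_{V^*}^2$. Now use
\eqref{eq:identity}.
\end{proof}

\section{Guaranteed two-sided bounds for the global minimum}
\label{sec:bounds}

\subsection{Reduction to finitely many parameters}

Let $F_0$ denote the operator $F$ for $f=0$. We set
\[
\theta=\frac{\min\{1,\lambda\}}{\max\{1,C_F^2\}},\qquad
\Theta(y,p)=\frac1{\sqrt3}\big(y-\theta H^*p,\;p+\theta Hy\big),\qquad
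\gamma_0=\frac{\theta}{2\sqrt3}.
\]
The off-diagonal part of $\Theta$ is skew-adjoint, so $\|\Theta\|\le1$ on $W$.

\begin{lemma}\label{lem:mono}
We have
$\langle F_0(w)-F_0(w'),\Theta(w-w')\rangle\ge\gamma_0\|w-w'\|_W^2$ for all
$w,w'\in W$.
\end{lemma}

\begin{proof}
Write $w-w'=(e_y,e_p)$, $e_u=u(p)-u(p')$ and $\delta F=F_0(w)-F_0(w')$.
Projections onto convex sets are firmly nonexpansive, so
\begin{equation}\label{eq:diag}
\langle\delta F,(e_y,e_p)\rangle=\|De_y\|^2-\langle e_u,e_p\rangle
\ge\|De_y\|^2+\lambda\|e_u\|^2 .
\end{equation}
By \eqref{eq:coerc} and Young's inequality,
\begin{align*}
\langle\delta F,(0,He_y)\rangle&\ge\tfrac12\|e_y\|_V^2-C_F^2\|e_u\|^2,\\
\langle\delta F,(-H^*e_p,0)\rangle&\ge\tfrac12\|e_p\|_V^2
-\max\{1,C_F^2\}\|De_y\|^2 .
\end{align*}
Multiply these two inequalities by $\theta$ and add them to \eqref{eq:diag}.
\end{proof}

Let $\hat p=\min\{1,R/\|p\|_V\}\,p$ be the projection of $p$ onto the ball of
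radius $R$ in $V$, and put $\hat w=(y,\hat p)$. We define
\[
\cN(w)=\big(-f'(y)\hat p,\;f(y)\big),\qquad\text{so that}\qquad
F(w)=F_0(w)+\cN(w)\quad\text{if }\|p\|_V\le R .
\]
Norms and projections are applied to pairs componentwise. By \eqref{eq:f} and
Lemma~\ref{lem:prelim}(ii), there is a constant $L_{\cN}>0$ with
\[
\|\cN(w)-\cN(w')\|_{Z^*}\le L_{\cN}\|w-w'\|_W\qquad\forall\,w,w'\in W .
\]
We fix the projection $P$ of Lemma~\ref{lem:prelim}(iii) for
$\epsilon=\gamma_0/(2L_{\cN})$. We identify $(\operatorname{ran}P)^2$, equipped
with the $Z^*$-norm, with the Euclidean space $\mathbb R^n$. For
$c\in\mathbb R^n$, the \emph{subproblem} is the equation $F_c(w)=0$, where
\[
F_c(w)=F_0(w)+(1-P)\cN(w)+c .
\]
The operator $F_c\colon W\to W^*$ is Lipschitz continuous, and its middle term
has Lipschitz constant at most $\gamma_0/2$. Therefore
\begin{equation}\label{eq:monoc}
\langle F_c(w)-F_c(w'),\Theta(w-w')\rangle\ge\tfrac12\gamma_0\|w-w'\|_W^2 .
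\end{equation}
Consequently, $F_c$ has exactly one zero $w^c$, and
\begin{equation}\label{eq:lipc}
\|w-w^c\|_W\le C\|F_c(w)\|_*,\qquad\|w^c-w^{c'}\|_W\le C|c-c'| .
\end{equation}
For a global minimizer, write $w^*=(y^*,p^*)$ and $c^*=P\cN(w^*)$. Then
Lemma~\ref{lem:exist} shows that
\[
w^*=w^{c^*},\qquad |c^*|\le R':=\|\cN(0)\|_{Z^*}+\sqrt2L_{\cN}R .
\]

\subsection{Minorant and majorant}

A cube of level $j$ is a closed dyadic subcube of $[-R',R']^n$ with side length
$2^{1-j}R'$. Half of its diameter is $\delta_j=2^{-j}\sqrt nR'$.

\begin{algorithm}\label{alg:global}
Start with the cube of level $0$. For $j=0,1,\dots$ do the following.
\begin{enumerate}
\item For every current cube, with center $c$, compute some $w\in W$ with a
guaranteed bound $\|F_c(w)\|_*\le\delta_j$.
\item Discard the cube if $\|w-\hat w\|_W+|P\cN(\hat w)-c|>C_1\delta_j$.
\item Let $\cL_j$ be the minimum of $\cL(\hat w)$ over the remaining cubes, and
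put
\[
\cJ_j^\ominus=\cL_j-C_2\delta_j^2,\qquad\cJ_j^\oplus=\cL_j+C_2\delta_j^2 .
\]
\item Among the remaining cubes, \emph{retain} those with
$\cL(\hat w)\le\cL_j+2C_2\delta_j^2$. Their subcubes of level $j+1$ are the new
current cubes.
\end{enumerate}
\end{algorithm}

Step (1) is realized in Section~\ref{sec:amhfem}. The results of the present
section hold for any realization. For $0<\varepsilon\le\frac12$, we stop at the
first level with $\cJ_j^\oplus-\cJ_j^\ominus\le\varepsilon$.

\begin{theorem}\label{thm:bounds}
Assume \eqref{eq:f} and \emph{(A)} or \emph{(B)}. There are constants $C_1$ and
$C_2$ such that, for every target with $\|g\|\le\Gamma$,
\[
\cJ_j^\ominus\le\cJ^*\le\cJ_j^\oplus\qquad\forall\,j\ge0 .
\]
The width $\varepsilon$ is reached with at most $C\varepsilon^{-n/2}$
subproblems. For every retained cube of level $j$, with $\hat w=(\eta,\zeta)$,
there is a feasible pair $(y,u)$ such that
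\begin{equation}\label{eq:retained}
\|F(\hat w)\|_*+\|y-\eta\|_V\le C\delta_j,\qquad
\cJ(y,u)\le\cJ^*+C_3\delta_j^2 .
\end{equation}
\end{theorem}

\begin{proof}
Fix a global minimizer. We show by induction that some current cube contains
$c^*$. This is true for $j=0$. For such a cube, \eqref{eq:lipc} gives
$\|w-w^*\|_W\le C\delta_j$. The map $w\mapsto\hat w$ is the projection onto a
convex set containing $w^*$. Hence $\|w-\hat w\|_W$ and $\|\hat w-w^*\|_W$ obey
the same bound. Also
\[
|P\cN(\hat w)-c|\le L_{\cN}\|\hat w-w^*\|_W+\delta_j .
\]
We can thus fix $C_1$ so that this cube passes step (2).

For any cube that passes step (2), the identity
$F(\hat w)=F_c(\hat w)+P\cN(\hat w)-c$ and the Lipschitz continuity of $F_c$
give $\|F(\hat w)\|_*\le C\delta_j$. By Lemma~\ref{lem:feasible},
\[
\cJ^*\le\cL(\hat w)+C_2\delta_j^2
\]
if $C_2$ is large enough. This proves the upper bound. For the cube containing
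$c^*$, we apply \eqref{eq:identity} to $(y^*,u^*)$ and $\hat w$ and drop the
nonnegative terms. After enlarging $C_2$, we obtain
\[
\cJ^*\ge\cL(\hat w)-\|F(\hat w)\|_*\|y^*-\eta\|_V-C\|y^*-\eta\|_V^2
\ge\cL(\hat w)-C_2\delta_j^2 .
\]
This proves the lower bound. It also shows that
$\cL(\hat w)\le\cJ^*+C_2\delta_j^2\le\cL_j+2C_2\delta_j^2$. So this cube is
retained, and the induction is complete.

Every retained cube satisfies $\cL(\hat w)\le\cJ^*+3C_2\delta_j^2$, and
Lemma~\ref{lem:feasible} gives \eqref{eq:retained}. Finally, there are $2^{nj}$
cubes of level $j$, and the width at this level is $2C_2\delta_0^24^{-j}$.
\end{proof}

\subsection{The number of subproblems}

We first show that approximate solutions of the optimality system are determined
by finitely many moments of the observed quantity $Dy$.

\begin{lemma}\label{lem:sep}
There is a finite dimensional space $\Xi$ of targets, independent of $g$, whose
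$L^2$-orthogonal projection $\Pi_\Xi$ satisfies
\[
\|w-w'\|_W\le C\big(\|F(w)\|_*+\|F(w')\|_*+\|\Pi_\Xi D(y-y')\|\big)
\]
for all $w=(y,p)$ and $w'=(y',p')$ with $\|p\|_V,\|p'\|_V\le R$.
\end{lemma}

\begin{proof}
Put $r=\|F(w)\|_*+\|F(w')\|_*$, $e=w-w'=(e_y,e_p)$ and $e_u=u(p)-u(p')$. We have
\[
|\langle\cN(w)-\cN(w'),e\rangle|
\le L_{\cN}\|e\|_W\|e_y\|_Z+L_f\|e_y\|\,\|e_p\| .
\]
Hence \eqref{eq:diag} gives
\[
\|e_u\|^2\le C\|e\|_W\,(r+\|e_y\|_Z).
\]
Subtracting the state equations and inverting $A$, we get
\[
\|e_y\|_V\le C(r+\|e_u\|+\|e_y\|_Z).
\]
Subtracting the adjoint equations and using Lemma~\ref{lem:prelim}(ii), we get
$\|(A^*+f'(y))e_p\|_{V^*}\le C(r+\|e_y\|_V)$. In case (B) we invert
$A^*+f'(y)$. In case (A) we use $f'(y)e_p=-\lambda f'(y)e_u$ and invert $A^*$.
In both cases
\[
\|e_p\|_V\le C(r+\|e_y\|_V+\|e_u\|).
\]
The last three displays and Young's inequality yield
$\|e\|_W\le C_4(r+\|e_y\|_Z)$. Let $P'$ be the projection of
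Lemma~\ref{lem:prelim}(iii) for $\epsilon=1/(2C_4)$. Then
$\|e\|_W\le C(r+\|P'e_y\|)$.

For problem I we take $\Xi=\operatorname{ran}P'$. For problem II we extend
$\phi\in\operatorname{ran}P'$ by zero and put
$\xi_\phi=(-\int_{-\infty}^{x_1}\phi\,dx_1,0,\dots,0)$. Then
$\langle\nabla v,\xi_\phi\rangle=\langle v,\phi\rangle$ for $v\in V$, and
$\|\xi_\phi\|\le\diam(\Omega)\|\phi\|$. The space $\Xi$ of all $\xi_\phi$
therefore satisfies $\|P'v\|\le\diam(\Omega)\|\Pi_\Xi\nabla v\|$.
\end{proof}

Let $B$ be the closed unit ball of $\Xi$, equipped with Lebesgue measure.

\begin{theorem}\label{thm:count}
Assume \eqref{eq:f} and \emph{(A)} or \emph{(B)}. Let $\|g_0\|\le\Gamma-1$, and
consider the targets $g=g_0+\xi$ with $\xi\in B$.

\emph{(i)} The number of retained cubes of level $j$ is bounded by a measurable
function $M_j(\xi)$ with $\int_BM_j\,d\xi\le C$, where $C$ is independent of $j$
and $g_0$. Hence the mean number of subproblems is at most
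$C\log(1/\varepsilon)$.

\emph{(ii)} For almost every $\xi\in B$ the global minimizer is unique, and
there is a constant $C_g$ such that, for all $j$, the centers of all current
cubes of level $j$ satisfy
\begin{equation}\label{eq:cluster}
|c-c^*|\le C_g\delta_j .
\end{equation}
For these targets, the number of subproblems is $O(\log(1/\varepsilon))$.
\end{theorem}

\begin{proof}
Let $\cJ_0$ be the cost functional with target $g_0$. For $\xi\in\Xi$, define
\[
\varphi(\xi)=\sup\big\{\langle\xi,\Pi_\Xi Dy\rangle-\cJ_0(y,u):
(y,u)\text{ feasible}\big\}.
\]
This function is convex. It is bounded above by
$\langle\xi,g_0\rangle+\frac12\|\xi\|^2$, and below by inserting a fixed
feasible pair. The cost functional with target $g_0+\xi$ differs from
$\cJ_0(y,u)-\langle\xi,\Pi_\Xi Dy\rangle$ by a term that is independent of
$(y,u)$. Thus, if $(y,u)$ is within $s\ge0$ of the minimum for this target, then
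$x=\Pi_\Xi Dy$ belongs to
\[
\partial_s\varphi(\xi)=\{x\in\Xi:\varphi(\xi')\ge\varphi(\xi)
+\langle x,\xi'-\xi\rangle-s\ \ \forall\,\xi'\in\Xi\}.
\]
Put $s_j=C_3\delta_j^2$. By \eqref{eq:retained}, each retained cube of level $j$
yields a point $x\in\partial_{s_j}\varphi(\xi)$ with
$\|x-\Pi_\Xi D\eta\|\le C\delta_j$. Consider two retained cubes with centers
$c,c'$ and points $x,x'$. Step (2) and Lemma~\ref{lem:sep} give
\begin{equation}\label{eq:cx}
|c-c'|\le2C_1\delta_j+L_{\cN}\|\hat w-\hat w'\|_W\le C(\delta_j+\|x-x'\|).
\end{equation}
The same holds with $c'=c^*$, $\hat w'=w^*$ and $x'=\Pi_\Xi Dy^*$.

(i) Let $n'=\dim\Xi$, and cover $\Xi$ by a grid of closed cells of side length
$\delta_j$. The centers of the cubes of level $j$ are $2\delta_j/\sqrt n$ apart.
So, by \eqref{eq:cx}, at most $C$ retained cubes have their point $x$ in a given
cell. We let $M_j(\xi)$ be $C$ times the number of cells that meet
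$\partial_{s_j}\varphi(\xi)$. The set
\[
\mathcal G_j=\{(\xi,x):\xi\in B,\ x\in\partial_{s_j}\varphi(\xi)\}
\]
is closed. It is bounded uniformly in $j$ and $g_0$, because $|\varphi|\le C$ on
$2B$. In particular, $M_j$ is measurable. Two points of $\mathcal G_j$ satisfy
$\langle x-x',\xi-\xi'\rangle\ge-2s_j$, that is,
\[
\|\xi-\xi'\|^2+\|x-x'\|^2\le\|(\xi+x)-(\xi'+x')\|^2+4s_j .
\]
We group the points of $\mathcal G_j$ by the cell containing $\xi+x$. This gives
at most $C\delta_j^{-n'}$ groups, each of diameter at most $C\delta_j$. Hence
$\mathcal G_j$ meets at most $C\delta_j^{-n'}$ cells of the product grid in
$\Xi\times\Xi$. Each of them contributes at most $C\delta_j^{n'}$ to
$\int_BM_j\,d\xi$. This proves the integral bound. There are
$O(\log(1/\varepsilon))$ levels, and each retained cube creates $2^n$
subproblems.

(ii) By Alexandrov's theorem \cite[Section 6.4]{EG}, a finite convex function on
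a finite dimensional space has a second order Taylor expansion at almost every
point. Let $\xi$ be such a point for $\varphi$. Since $\varphi$ grows at most
quadratically, there are $x_0\in\Xi$ and $\Lambda>0$ with
\[
\varphi(\xi+h)\le\varphi(\xi)+\langle x_0,h\rangle+\Lambda\|h\|^2
\qquad\forall\,h\in\Xi .
\]
For $x\in\partial_s\varphi(\xi)$ it follows that
$\langle x-x_0,h\rangle\le s+\Lambda\|h\|^2$ for all $h$, so that
$\|x-x_0\|\le2\sqrt{\Lambda s}$. In particular, every global minimizer has
$\Pi_\Xi Dy^*=x_0$, and Lemma~\ref{lem:sep} gives uniqueness. Now \eqref{eq:cx}
proves \eqref{eq:cluster} for the retained cubes, and hence for their subcubes.
The number of current cubes is therefore bounded independently of $j$.
\end{proof}

\section{Adaptive multiharmonic finite element discretization}
\label{sec:amhfem}

This section is independent of the optimization problem. We regard the $k$th
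Fourier coefficient $w_k$ of $w=(y,p)$ as a real vector function with at most
four components. With arbitrary numbers $\kappa_k\ge0$, we set
\[
\|w\|_W^2=\sum_{k\ge0}\big(\|\nabla w_k\|^2+\kappa_k^2\|w_k\|^2\big),\qquad
\beta_k=\min\{\diam\Omega,\kappa_k^{-1}\}.
\]
The norm used so far has $\kappa_k^2=k\omega\underline\sigma$. We consider
operators of the form
\[
\langle\cF(w),v\rangle=\sum_{k\ge0}\int_\Omega
\big(a_k(w)\cdot\nabla v_k+b_k(w)\cdot v_k\big)\,d\boldsymbol x ,
\]
where $a_k(w)$ and $b_k(w)$ may depend nonlinearly on all modes of $w$. With
$\|(a,b)\|_\beta^2=\sum_k(\|a_k\|^2+\beta_k^2\|b_k\|^2)$, we assume:
\begin{itemize}
\item[(H1)] $\|(a,b)(0)\|_\beta<\infty$ and
$\sqrt2\,\|(a,b)(w)-(a,b)(w')\|_\beta\le L\|w-w'\|_W$.
\item[(H2)] There are $\gamma>0$ and an operator $\Theta$ with $\|\Theta\|\le1$,
acting on each mode by a constant matrix, such that
$\langle\cF(w)-\cF(w'),\Theta(w-w')\rangle\ge\gamma\|w-w'\|_W^2$.
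\end{itemize}
By Friedrichs' inequality, $\cF$ has Lipschitz constant $L$. Hence $\Theta$ is
invertible with $\|\Theta^{-1}\|\le L/\gamma$. The map $\Psi$ defined by
\[
(\Psi(w),v)_W=(w,v)_W-\gamma L^{-2}\langle\cF(w),\Theta v\rangle
\qquad\forall\,v\in W
\]
is a contraction with constant $\vartheta=(1-\gamma^2/L^2)^{1/2}$. Its fixed
point $w^\circ$ is the unique zero of $\cF$.

\subsection{Meshes and approximation error}

Let $\cT^0$ be a conforming simplicial mesh of $\Omega$ that satisfies the
matching condition of \cite{St} for newest vertex bisection. We use continuous
elements of a fixed degree $m\ge1$ with zero boundary values. In this section,
the constants in $\lesssim$ depend only on $\cT^0$, $m$, $L$ and $\gamma$. In
particular, they do not depend on the $\kappa_k$.

We arrange modes and elements in one forest. For every $k$ there is a root
$(k,\circ)$ with children $(k,K)$, $K\in\cT^0$. The children of $(k,K)$ are
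given by bisecting $K$. A finite set $S$ of nodes is \emph{admissible} if it
contains the ancestors of its nodes and if, for every $k$, bisecting the
simplices $K$ with $(k,K)\in S$ gives a conforming mesh $\cT_k(S)$. Mode $k$ is
\emph{active} if $(k,\circ)\in S$. The space $W_S$ consists of all $w$ such that
$w_k$ is a finite element function on $\cT_k(S)$ for active $k$, and $w_k=0$
otherwise. Then $\dim W_S\lesssim\#S$ and $\Theta W_S=W_S$. The \emph{leaves} of
$S$ are the roots of the inactive modes and the elements of the active meshes.

We use the following facts on bisection \cite{BDD,St,CKNS}. The meshes are
uniformly shape regular. Unions of admissible sets are admissible. Every finite
set of nodes has a smallest admissible superset, its closure, so intersections
of admissible sets are admissible too. Finally, let $S_0=\emptyset$ and let
$S_{\ell+1}$ be the closure of a set $S_\ell\cup\cM_\ell$ that contains its
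ancestors. Then
\begin{equation}\label{eq:closure}
\#S_\ell\lesssim\sum_{j<\ell}\#\cM_j .
\end{equation}
To reduce this to the usual form of the closure estimate, mark the nodes one at
a time in the order of their generation.

Let $h_K=\diam K$, and let $\Pi_K$ be the $L^2(K)$-projection onto polynomials
of degree $m$. For $K\in\cT_k(S)$ put $\alpha_K=\min\{h_K,\kappa_k^{-1}\}$. With
sums running over all $k\ge0$ and $K\in\cT_k(S)$, we define
\begin{align*}
\|z\|_S^2&=\sum\big(\|\nabla z_k\|_K^2+\alpha_K^{-2}\|z_k\|_K^2\big),\\
\osc^2(S;a,b)&=\sum\big(\|a_k-\Pi_Ka_k\|_K^2
+\alpha_K^2\|b_k-\Pi_Kb_k\|_K^2\big).
\end{align*}
The first quantity increases with $S$ and is at least $\|z\|_W^2$. The second
decreases with $S$ and is at most $\|(a,b)\|_\beta^2$. We abbreviate
$\osc(S)=\osc(S;a(w^\circ),b(w^\circ))$ and set
\begin{equation}\label{eq:E}
E(S)=\dist(w^\circ,W_S)^2+\osc^2(S),\qquad
N(s)=\min\{\#S:S\text{ admissible},\ E(S)\le s\}.
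\end{equation}
Since $b_k(w^\circ)=\nabla\cdot a_k(w^\circ)$, the quantity $E(S)$ is the
squared best approximation error of the solution, its flux and the divergence of
the flux. By density and dominated convergence, $E(S)\to0$ as $S$ exhausts the
forest.

Let $I_S$ act on each active mode as a piecewise linear Cl\'ement operator, based
on local mean values and with zero boundary values. On the inactive modes let
$I_S=0$. The standard estimates, including $L^2$-stability, give
\begin{equation}\label{eq:clement}
\|v-I_Sv\|_S\lesssim\|v\|_W .
\end{equation}
For the inactive modes, this is Friedrichs' inequality.

We say that $z$ is \emph{carried} by a set $\cA$ of nodes if each $z_k$ vanishes
outside the union of all $K$ with $(k,K)\in\cA$. Here a root stands for all of
$\Omega$.

\begin{lemma}\label{lem:mesh}
Let $S$ and $O$ be admissible.

\emph{(i)} For $v\in W_{S\cup O}$ there is a function $z$, carried by the leaves
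of $S$ that belong to $O$, with $v-z\in W_S$ and $\|z\|_S\lesssim\|v\|_W$.

\emph{(ii)} We have $E(S\cap O)\lesssim E(S)+E(O)$.
\end{lemma}

\begin{proof}
We work in one mode and begin with an observation. Let $e$ be a finite element
function on a refinement $\widetilde\cT$ of a mesh $\cT$. Let $X$ be a set of
Lagrange points of $\cT$ at each of which the adjacent elements of $\cT$ and
$\widetilde\cT$ have comparable size. Let $e_X$ be the finite element function
on $\cT$ that equals $e$ on $X$ and vanishes at the other Lagrange points. For
$x\in X\cap K$, an inverse estimate on a fine element in $K$ that contains $x$
gives $|e(x)|\lesssim|K|^{-1/2}\|e\|_K$. As $\alpha_K\le h_K$, we obtain
\begin{equation}\label{eq:nodal}
\|\nabla e_X\|_K+\alpha_K^{-1}\|e_X\|_K\lesssim\alpha_K^{-1}\|e\|_K
\qquad\forall\,K\in\cT .
\end{equation}

(i) If the mode is inactive in $S$, take $z=v$. Otherwise put $e=v-I_Sv$, and
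let $X$ consist of the Lagrange points of those elements of $\cT_k(S)$ that are
not bisected in $O$. These elements belong to both meshes, so the size condition
holds by shape regularity. The function $z=e-e_X$ vanishes on them. The bound
follows from \eqref{eq:clement} and \eqref{eq:nodal}.

(ii) Every leaf of $S\cap O$ is a leaf of $S$ or of $O$. This settles the
oscillation. Let $v\in W_S$ and $v'\in W_O$ be the best approximations of
$w^\circ$. If the mode is inactive in one of the two sets, zero is a suitable
approximation. Otherwise let $\cT=\cT_k(S\cap O)$, and put
\[
e=(1-I_{S\cap O})(v'-v).
\]
Then $v+e$ is a finite element function on $\cT_k(O)$. Call $K\in\cT$ of the
first kind if $K\in\cT_k(S)$, and of the second kind otherwise. Elements of the
second kind belong to $\cT_k(O)$. Let $X$ be the set of Lagrange points of $\cT$
that lie in elements of both kinds. Near such a point, $\cT_k(S)$ and $\cT_k(O)$
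each share an element with $\cT$. Every element of $\cT_k(S\cup O)$ belongs to
one of these two meshes, so the size condition holds.

Define a finite element function $\tilde v$ on $\cT$ by the values of $v$ at the
Lagrange points of elements of the first kind, and by the values of $v+e$ at all
other Lagrange points. Then $\tilde v-v$ vanishes on elements of the first kind
and equals $e-e_X$ on the others. By \eqref{eq:clement} and \eqref{eq:nodal},
$\|\tilde v-v\|_W\lesssim\|v-v'\|_W$ in this mode. The triangle inequality and
summation over the modes finish the proof.
\end{proof}

\subsection{Error indicators and marking}

Fix $S$ and $w\in W_S$. In mode $k$, write $a=a_k(w)$, $b=b_k(w)$, and let
$\bar a|_K=\Pi_Ka$ for $K\in\cT_k(S)$. Let $\mathsf j$ be the normal jump of
$\bar a$ on the interior faces. If $K'$ is equal to $K\in\cT_k(S)$ or is a
descendant of $K$, we set
\[
\mu(k,K')=\|a-\bar a\|_{K'}^2+\alpha_K^2\|b-\nabla\cdot\bar a\|_{K'}^2
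+\alpha_K\|\mathsf j\|^2_{\partial K\cap K'\cap\Omega}.
\]
For inactive modes we put $\mu(k,\circ)=\sum_{K\in\cT^0}\mu(k,K)$. The weights
are those of the current mesh. Thus $\mu$ is defined at all nodes outside $S$,
and its value at a node is the sum of its values at the children. We write
$\mu(\cA)$ for the sum over a set $\cA$ of nodes, and $\bar\mu$ for the sum over
all leaves of $S$.

\begin{lemma}\label{lem:est}
If $z\in W$ is carried by a set $\cA$ of nodes outside $S$, then
\begin{equation}\label{eq:local}
|\langle\cF(w),z\rangle|\lesssim\mu(\cA)^{1/2}\|z\|_S .
\end{equation}
Moreover, $\bar\mu\lesssim\|w^\circ-w\|_W^2+\osc^2(S)$.
\end{lemma}

\begin{proof}
After integration by parts, the $k$th part of the residual reads
\[
r_k(z)=(a-\bar a,\nabla z)_\Omega+\sum_K(b-\nabla\cdot\bar a,z)_K
+\sum_{\mathsf f}(\mathsf j,z)_{\mathsf f},
\]
where $\mathsf f$ runs through the interior faces. The multiplicative trace
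inequality gives
$\alpha_K^{-1}\|z\|_{\partial K}^2\lesssim
\|\nabla z\|_K^2+\alpha_K^{-2}\|z\|_K^2$. The function $z$, its gradient and its
traces vanish outside the simplices in $\cA$. Hence the Cauchy--Schwarz
inequality proves \eqref{eq:local}.

For the second claim we use bubble functions as in \cite{Ve}. Let $o_k^2$ be the
contribution of mode $k$ to $\osc^2(S;a(w),b(w))$. Put
$\mathsf r=\Pi_Kb-\nabla\cdot\bar a$ and
$\bar r_k(z)=\sum_K(\mathsf r,z)_K+\sum_{\mathsf f}(\mathsf j,z)_{\mathsf f}$.
Since
$\|z-\Pi_Kz\|_K^2\le\alpha_K^2(\|\nabla z\|_K^2+\kappa_k^2\|z\|_K^2)$, we have
$\|\bar r_k\|_*\lesssim\|r_k\|_*+o_k$. Testing with
$\sum_K\alpha_K^2\psi_K\mathsf r$, where $\psi_K$ is the element bubble, gives
$\sum_K\alpha_K^2\|\mathsf r\|_K^2\lesssim\|\bar r_k\|_*^2$.

For a face, let $\alpha_{\mathsf f}=\min\{\diam\mathsf f,\kappa_k^{-1}\}$. Let
$\psi_{\mathsf f}$ be the face bubble and $s$ the distance to the hyperplane of
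$\mathsf f$. Extend $\mathsf j$ constantly in the normal direction and put
$z_{\mathsf f}=\psi_{\mathsf f}\,(\alpha_{\mathsf f}-s)_+\,\mathsf j$. Scaling
shows that
\[
\|\nabla z_{\mathsf f}\|^2+\alpha_{\mathsf f}^{-2}\|z_{\mathsf f}\|^2
\lesssim\alpha_{\mathsf f}\|\mathsf j\|_{\mathsf f}^2
\lesssim(\mathsf j,z_{\mathsf f})_{\mathsf f}.
\]
Testing with $\sum_{\mathsf f}z_{\mathsf f}$ and using the bound for
$\mathsf r$ gives
$\sum_{\mathsf f}\alpha_{\mathsf f}\|\mathsf j\|_{\mathsf f}^2
\lesssim\|\bar r_k\|_*^2$. Altogether,
$\bar\mu\lesssim\|\cF(w)\|_*^2+\sum_ko_k^2$. The claim follows from (H1).
\end{proof}

Split a test function as $v=I_Sv+(v-I_Sv)$. Then \eqref{eq:clement} and
\eqref{eq:local} give the guaranteed bound
\begin{equation}\label{eq:rho}
\|\cF(w)\|_*\le\varrho:=C_{\rm rel}\big(\bar\mu^{1/2}+\|\cF(w)\|_{W_S^*}\big).
\end{equation}
Here $C_{\rm rel}$ consists of interpolation and trace constants determined by
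$\cT^0$.

A fixed number of bisections need not reduce the error by a fixed factor when
$\kappa_kh_K$ is large or the data are rough. We therefore mark whole subtrees.
For a node $\fn\notin S$, let $\pi(\fn)$ consist of $\fn$ and its ancestors
outside $S$. Given a price $\tau>0$, we follow \cite{Bi} and put
\[
\cM(\tau)=\Big\{\fn\notin S:\ \sum_{\fa\in\pi(\fn)}\frac1{\mu(\fa)}
\le\frac1\tau\Big\},\qquad\text{where }\frac10=\infty .
\]
The set $S\cup\cM(\tau)$ contains its ancestors.

\begin{lemma}\label{lem:mark}
We have $\#\cM(\tau)\le\bar\mu/\tau$. Let $O$ be admissible, and let
$\cA\subset O\setminus(S\cup\cM(\tau))$ contain no node together with one of its
ancestors. Then $\mu(\cA)\le\tau\,\#(O\setminus S)$.
\end{lemma}

\begin{proof}
Give each leaf $\fn$ of $S$ the budget $\mu(\fn)/\tau$. A node with budget at
least one spends one unit and divides the rest among its children in proportion
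to $\mu$. By induction, a node $\fn$ that is reached receives
\[
\mu(\fn)\Big(\frac1\tau-\sum_{\fa\in\pi(\fn)\setminus\{\fn\}}
\frac1{\mu(\fa)}\Big).
\]
So the nodes that spend a unit are exactly those of $\cM(\tau)$. The total
budget is $\bar\mu/\tau$, which proves the first claim.

For $\fn\in\cA$ with $\mu(\fn)>0$ we have
$\mu(\fn)\le\tau\sum_{\fa\in\pi(\fn)}\mu(\fn)/\mu(\fa)$, and
$\pi(\fn)\subset O\setminus S$. Sum over $\fn$ and exchange the sums. By
additivity, each $\fa\in O\setminus S$ contributes at most $\tau$.
\end{proof}

\subsection{The adaptive method and its instance optimality}

\begin{algorithm}[AMhFEM]\label{alg:amhfem}
Fix $q\in(0,1)$ and a tolerance $\delta>0$. Put $S_0=\emptyset$ and $w^0=0$. For
$\ell=0,1,\dots$ do the following.
\begin{enumerate}
\item Compute $\bar\mu_\ell$ and $\varrho_\ell$ for $S_\ell$ and $w^\ell$. Stop
if $\varrho_\ell\le\delta$.
\item Put $\tau_\ell=q^\ell\bar\mu_0$, and let $S_{\ell+1}$ be the closure of
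$S_\ell\cup\cM(\tau_\ell)$.
\item Put $w^{\ell+1}=\cR_{\ell+1}\Psi(w^\ell)$, where $\cR_\ell$ denotes the
$W$-orthogonal projection onto $W_{S_\ell}$.
\end{enumerate}
\end{algorithm}

The only systems to be solved are those for the projection and for the discrete
dual norm in \eqref{eq:rho}. They are scalar finite element problems for
$-\Delta+\kappa_k^2$, and they are independent of each other. In this
subsection, superscripts on $w$ are step numbers.

\begin{lemma}\label{lem:pause}
For $j\ge\ell$ we have
$\|w^\circ-w^j\|_W\le(1-\vartheta)^{-1}\|w^\circ-w^\ell\|_W$. For every
$\epsilon>0$ there is an integer $\ell_0=\ell_0(\epsilon,\vartheta)$ such that,
for all $\ell$,
\[
\min_{\ell\le j<\ell+\ell_0}\|w^{j+1}-w^j\|_W\le\epsilon\|w^\circ-w^\ell\|_W .
\]
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed ball around $w^\circ$ with radius
$r_0=\|w^\circ-w^\ell\|_W/(1-\vartheta)$. Let $v\in\mathcal B$ and $j\ge\ell$.
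Both $\|\cR_j\Psi(v)-w^\circ\|_W$ and $\dist(\Psi(v),W_{S_\ell})$ are at most
$\vartheta r_0+\|w^\circ-w^\ell\|_W=r_0$. This proves the first claim.

Fix an integer $s\ge2$. Let $I$ be a block of consecutive indices $j\ge\ell$
whose length is divisible by $s$. Suppose that $\|w^j-v\|_W\le r$ on $I$ for
some $v\in\mathcal B$. Then $\|w^j-\cR_j\Psi(v)\|_W\le\vartheta r$ on $I+1$.
Divide $I+1$ into $s$ blocks of equal length. The increments of $\cR_j\Psi(v)$
across these blocks are orthogonal, and their squared norms sum to at most
$r_0^2$. On one of the blocks, $\cR_j\Psi(v)$ therefore stays within
$r_0/\sqrt s$ of its first value $v'\in\mathcal B$. On this block,
\[
\|w^j-v'\|_W\le\vartheta r+r_0/\sqrt s .
\]
Start with $I=\{\ell,\dots,\ell+2s^i-1\}$, $v=w^\circ$ and $r=r_0$, and repeat
the argument $i$ times. We arrive at two consecutive iterates, with indices
below $\ell+2s^i+i$, whose distance is at most
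$2r_0\big(\vartheta^i+s^{-1/2}/(1-\vartheta)\big)$. Choose $i$ and $s$ large.
\end{proof}

We compare the algorithm, run without the stopping test, with the best
compromise between error and size at the price $\tau$,
\[
\Phi(\tau)=\min\{E(O)+\tau\,\#O:O\text{ admissible}\}.
\]
The minimization decouples over the modes. A mode whose contribution to
$E(\emptyset)$ is at most $\tau$ can be left inactive, so the minimum is
attained. We may assume $\bar\mu_0>0$, since otherwise $\varrho_0=0$.

\begin{theorem}\label{thm:amhfem}
Assume \emph{(H1)} and \emph{(H2)}. There is $q_0<1$, depending only on
$\cT^0$, $m$, $L$ and $\gamma$, such that for $q\in[q_0,1)$
\[
\varrho_\ell^2+\tau_\ell\,\#S_\ell\le C_{\rm opt}\,\Phi(\tau_\ell)
\qquad\forall\,\ell\ge0 .
\]
The constant $C_{\rm opt}$ depends only on the same quantities and on $q$.
\end{theorem}

\begin{proof}
Put $\Delta_\ell=\|w^\circ-w^\ell\|_W^2+\osc^2(S_\ell)$ and
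$d_\ell=\|w^{\ell+1}-w^\ell\|_W$. Lemmas~\ref{lem:est} and \ref{lem:pause} give
\begin{equation}\label{eq:basic}
E(S_\ell)\le\Delta_\ell,\qquad
\bar\mu_\ell+\varrho_\ell^2\lesssim\Delta_\ell,\qquad
\Delta_j\lesssim\Delta_\ell\quad(j\ge\ell).
\end{equation}
Conversely, \eqref{eq:rho}, (H1) and (H2) give
$\Delta_0=E(\emptyset)\lesssim\bar\mu_0=\tau_0$.

\emph{Step 1.} We show that every admissible $O$ satisfies
\begin{equation}\label{eq:step}
\Delta_{\ell+1}\lesssim E(O)+\tau_\ell\,\#(O\setminus S_\ell)+d_\ell^2 .
\end{equation}
Let $\cA$ be the set of leaves of $S_{\ell+1}$ that belong to $O$, and let $\mu$
be the indicator of step $\ell$. By Lemma~\ref{lem:mark},
$\mu(\cA)\le\tau_\ell\#(O\setminus S_\ell)$. Let $v_O\in W_O$ be the best
approximation of $w^\circ$. We apply Lemma~\ref{lem:mesh}(i), with
$S=S_{\ell+1}$, to $v=\Theta(w^\ell-v_O)$. Since $v-z\in W_{S_{\ell+1}}$, the
definition of $w^{\ell+1}$ gives
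$|\langle\cF(w^\ell),v-z\rangle|\lesssim d_\ell\|v\|_W$. Using \eqref{eq:local}
and $\|z\|_{S_\ell}\le\|z\|_{S_{\ell+1}}$, we find
\begin{align*}
\gamma\|w^\ell-v_O\|_W^2
&\le\langle\cF(w^\ell),v-z\rangle+\langle\cF(w^\ell),z\rangle
+\langle\cF(w^\circ)-\cF(v_O),v\rangle\\
&\lesssim\big(d_\ell+\mu(\cA)^{1/2}+E(O)^{1/2}\big)\|w^\ell-v_O\|_W .
\end{align*}
Hence $\|w^\circ-w^\ell\|_W^2$ and $\|w^\circ-w^{\ell+1}\|_W^2$ are bounded as
in \eqref{eq:step}.

It remains to bound $\osc^2(S_{\ell+1})$. The leaves outside $\cA$ are leaves of
$O$ or descendants of such leaves, so they contribute at most $\osc^2(O)$. On
the leaves in $\cA$ we replace $w^\circ$ by $w^\ell$ by means of (H1). On these
simplices, $\bar a$ and $\nabla\cdot\bar a$ are polynomials, and the weights
have not increased. So these leaves contribute at most
$2\mu(\cA)+L^2\|w^\circ-w^\ell\|_W^2$. This proves \eqref{eq:step}.

\emph{Step 2.} Let $O_\tau$ be a minimizer for $\Phi(\tau)$, and put
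$e(\tau)=E(O_\tau)$. Comparing the minimizers for two prices shows that $e$ is
nondecreasing. For admissible $S$, we compare $O_\tau$ with $O_\tau\cap S$. By
Lemma~\ref{lem:mesh}(ii),
\[
\tau\,\#(O_\tau\setminus S)\le E(O_\tau\cap S)\lesssim e(\tau)+E(S).
\]
Let $M\ge1$. Estimate \eqref{eq:step} with $O=O_{M\tau_j}$ becomes
\[
\Delta_{j+1}\lesssim e(M\tau_j)+M^{-1}\Delta_j+d_j^2 .
\]
Take the index $j$ of Lemma~\ref{lem:pause} and use \eqref{eq:basic}. This gives
$\Delta_{\ell+\ell_0}\lesssim e(M\tau_\ell)+(M^{-1}+\epsilon^2)\Delta_\ell$,
with a constant independent of $M$ and $\epsilon$. We fix $M$ and $\epsilon$ so
that
\[
\Delta_{\ell+\ell_0}\le C_5\,e(M\tau_\ell)+\tfrac14\Delta_\ell,
\]
and we put $q_0=2^{-1/\ell_0}$. For $x_\ell=\Delta_\ell/\tau_\ell$ we obtain
\begin{equation}\label{eq:rec}
x_{\ell+\ell_0}\le\tfrac12x_\ell+2C_5\,e(M\tau_\ell)/\tau_\ell .
\end{equation}

\emph{Step 3.} The function $\psi(\tau)=\Phi(\tau)/\tau$ is nonincreasing.
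Inserting $O_\tau$ into $\Phi(\tau/q)$ shows that
\[
(1-q)\,e(\tau)/\tau\le\psi(\tau)-\psi(\tau/q).
\]
These differences telescope along $\tau=M\tau_j$, so
$\sum_{j\le\ell}e(M\tau_j)/\tau_j\le M\psi(\tau_\ell)/(1-q)$. Moreover,
$\Phi(\tau_0)\ge\min\{E(\emptyset),\tau_0\}\gtrsim\Delta_0$. Hence
$x_j\lesssim x_0\lesssim\psi(\tau_\ell)$ for $j<\ell_0$. Summation of
\eqref{eq:rec} now gives
\[
\sum_{j\le\ell}x_j\lesssim\psi(\tau_\ell)/(1-q).
\]
Finally, $\varrho_\ell^2\lesssim\tau_\ell x_\ell$. By \eqref{eq:closure} and
Lemma~\ref{lem:mark}, also
$\#S_\ell\lesssim\sum_{j<\ell}\bar\mu_j/\tau_j\lesssim\sum_{j<\ell}x_j$.
\end{proof}

From now on $q\in[q_0,1)$ is fixed, and constants may also depend on $q$,
$\cT^0$ and $m$.

\begin{corollary}\label{cor:tol}
Let $c_0=1/(2C_{\rm opt})$. Algorithm~\ref{alg:amhfem} stops at some step
$\ell_*$, and
\[
\#S_{\ell_*}\lesssim N(c_0\delta^2),\qquad
\sum_{\ell\le\ell_*}\#S_\ell\lesssim N(c_0\delta^2)\log(2+\bar\mu_0/\delta^2).
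\]
If $N(s)\le C_rs^{-r}$ for some $r>0$ and all $s\ge c_0\delta^2$, then the sum
is $O(\delta^{-2r})$, with a constant that depends in addition only on $C_r$ and
$r$.
\end{corollary}

\begin{proof}
The algorithm stops because $\Phi(\tau)\to0$ as $\tau\to0$. Let $\ell_*\ge1$ and
$N=N(c_0\delta^2)$. From
$\delta^2<\varrho_{\ell_*-1}^2\le C_{\rm opt}(c_0\delta^2+\tau_{\ell_*-1}N)$ we
get $\tau_{\ell_*}N>qc_0\delta^2$. Thus
\[
\#S_{\ell_*}\le C_{\rm opt}(c_0\delta^2/\tau_{\ell_*}+N)\lesssim N .
\]
Comparison with the empty set gives $\#S_\ell\lesssim q^{-\ell}$, and we have
$q^{-\ell_*}\lesssim N\bar\mu_0/\delta^2$. Summing $\min\{q^{-\ell},N\}$ proves
the second estimate.

In the algebraic case, $\tau_{\ell_*}$ is bounded below by a multiple of
$\delta^{2(1+r)}$. Use $\Phi(\tau_\ell)\le s+\tau_\ell N(s)$ with
$s=\max\{\tau_\ell^{1/(1+r)},c_0\delta^2\}$. This gives
$\#S_\ell=O(\tau_\ell^{-r/(1+r)})$, and the geometric sum is $O(\delta^{-2r})$.
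\end{proof}

\section{Complexity of the two-sided bounds}
\label{sec:complexity}

\subsection{Semilinear state equation}

We return to $\kappa_k^2=k\omega\underline\sigma$. The operator $F_0$ has the
form of Section~\ref{sec:amhfem}, where $a_k$ and $b_k$ are the Fourier
coefficients of
\begin{align*}
a&=(-\nu\nabla p,\ \nu\nabla y),&
b&=(y-g+\sigma\partial_tp,\ \sigma\partial_ty-u(p))&&\text{for problem I},\\
a&=(\nabla y-g-\nu\nabla p,\ \nu\nabla y),&
b&=(\sigma\partial_tp,\ \sigma\partial_ty-u(p))&&\text{for problem II}.
\end{align*}
Condition (H1) follows from Parseval's identity, Friedrichs' inequality and
$\beta_kk\omega\sigma\le\kappa_k\overline\sigma/\underline\sigma$. For $F_c$,
the term $(1-P)\cN(w)+c$ is added to $b$. Since $\beta_k^2\le C(1+k)^{-1/2}$,
condition (H1) remains true. Condition (H2) is \eqref{eq:monoc}. Both hold
uniformly in $c$ and $g$.

We realize step (1) of Algorithm~\ref{alg:global} by
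Algorithm~\ref{alg:amhfem} with $\cF=F_c$ and $\delta=\delta_j$. Let $E_c$ and
$N_c$ be the quantities \eqref{eq:E} for $F_c$. If the global minimizer is
unique, we put $N=N_{c^*}$. At $w^*$ the added term equals $\cN(w^*)$. Thus $N$
is determined by $y^*$, $p^*$ and their fluxes, and does not depend on $P$ or
$R$.

The solutions of the subproblems differ from $w^*$ by a multiple of $\delta_j$
that may be large. The next lemma shows that a fixed number of additional
unknowns resolves this difference on all levels.

\begin{lemma}\label{lem:compact}
For every $\epsilon>0$ there is an admissible set $S^\epsilon$ such that
\[
E_c(S\cup S^\epsilon)^{1/2}\le E_{c'}(S)^{1/2}+\epsilon\,|c-c'|
\]
for all $c,c'\in\mathbb R^n$ and all admissible $S$.
\end{lemma}

\begin{proof}
Consider the seminorm
$|(v,a,b)|_S=(\dist(v,W_S)^2+\osc^2(S;a,b))^{1/2}$. It decreases with $S$, it is
bounded by $\|v\|_W+\|(a,b)\|_\beta$, and it tends to zero pointwise as $S$
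exhausts the forest. The convergence is therefore uniform on compact sets.

Let $c\ne c'$ and $e=(w^c-w^{c'})/|c-c'|$. The two subproblems give
$\mathcal Ke=-r$, where
\begin{align*}
\mathcal K(y,p)&=(D^*Dy-A^*p,\ Ay),\\
|c-c'|\,r&=\big(0,\,u(p^{c'})-u(p^c)\big)
+(1-P)\big(\cN(w^c)-\cN(w^{c'})\big)+c-c' .
\end{align*}
By \eqref{eq:lipc}, $\|r\|_{Z^*}\le C$. The triangular operator
$\mathcal K\colon W\to W^*$ is an isomorphism. By Lemma~\ref{lem:prelim}(iii),
$e$ therefore lies in a compact subset of $W$ that does not depend on $c$ and
$c'$.

The difference of the triples $(w,a,b)$ for $c$ and $c'$, divided by $|c-c'|$,
is the sum of a bounded linear function of $e$ and of $(0,0,r)$. The seminorm of
the first summand tends to zero uniformly. For the second,
\[
|(0,0,r)|_S^2\le\|r\|_{Z^*}^2\,\sup_{k\ge0}\ \max_{K\in\cT_k(S)}
(1+k)^{1/2}\min\{h_K^2,\kappa_k^{-2}\}.
\]
The supremum tends to zero as well, since $(1+k)^{1/2}\kappa_k^{-2}\to0$. The
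triangle inequality and the monotonicity in $S$ conclude the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:f} and \emph{(A)} or \emph{(B)}, and let $q\in[q_0,1)$. There
are constants $C$ and $c_1>0$ such that the following holds for problems I and
II, for every $g_0$ with $\|g_0\|\le\Gamma-1$ and for almost every $\xi\in B$.
The problem with target $g=g_0+\xi$ has a unique global minimizer. For every
$0<\varepsilon\le\frac12$, Algorithms~\ref{alg:global} and \ref{alg:amhfem}
return bounds
\[
\cJ^\ominus\le\cJ^*\le\cJ^\oplus,\qquad\cJ^\oplus-\cJ^\ominus\le\varepsilon,
\]
after $O(\log(1/\varepsilon))$ subproblems. Every set $S$ built in any step of
any subproblem satisfies
\begin{equation}\label{eq:main}
\#S\le C\,N(c_1\varepsilon)+O(1).
\end{equation}
The sum of $\#S$ over all steps of all subproblems is
$O\big((1+N(c_1\varepsilon))\log^2(1/\varepsilon)\big)$. It is
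$O(\varepsilon^{-r})$ if $N(s)=O(s^{-r})$ for some $r>0$. The constants in
$O(\cdot)$ may depend on $g$, whereas $C$ and $c_1$ do not.
\end{theorem}

\begin{proof}
Take $\xi$ as in Theorem~\ref{thm:count}(ii). The bounds, the uniqueness and the
number of subproblems follow from Theorems~\ref{thm:bounds} and
\ref{thm:count}. We apply Lemma~\ref{lem:compact} with $c'=c^*$ and
$\epsilon=\sqrt{c_0}/(2C_g)$. By \eqref{eq:cluster}, the center $c$ of any
current cube of level $j$ satisfies
\[
E_c(S\cup S^\epsilon)^{1/2}\le E_{c^*}(S)^{1/2}+\tfrac12\sqrt{c_0}\,\delta_j .
\]
It follows that
\begin{equation}\label{eq:Nc}
N_c(s)\le N(s/4)+\#S^\epsilon\qquad\forall\,s\ge c_0\delta_j^2 .
\end{equation}
On all levels that are visited, $\delta_j^2\ge\varepsilon/C$. Hence
Corollary~\ref{cor:tol} proves \eqref{eq:main}. The quantities $\bar\mu_0$ and
$E_c(\emptyset)$ are bounded uniformly for $c\in[-R',R']^n$. The second estimate
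of Corollary~\ref{cor:tol} thus gives the bound with two logarithms.

Now let $N(s)=O(s^{-r})$. We have $N_c(s)=0$ for $s\ge E_c(\emptyset)$. Together
with \eqref{eq:Nc}, this gives $N_c(s)\le C_rs^{-r}$ for all
$s\ge c_0\delta_j^2$, with $C_r$ independent of $c$ and $j$. By
Corollary~\ref{cor:tol}, each of the boundedly many subproblems of level $j$
contributes $O(\delta_j^{-2r})$. The sum over the levels is geometric.
\end{proof}

\subsection{Linear state equation}

For $f=0$ and $U=L^2(Q)$, we recover the two problems of \cite{W}. Whenever
$f=0$, a single run of the AMhFEM suffices, and no target has to be excluded.

\begin{theorem}\label{thm:linear}
Let $f=0$, let $U$ be nonempty, closed and convex, and let $g$ be any square
integrable target. Apply Algorithm~\ref{alg:amhfem} with $q\in[q_0,1)$ to $F_0$.
Then
\[
\cL(w^\ell)-\varrho_\ell^2/\gamma\le\cJ^*\le\cL(w^\ell)+\varrho_\ell^2/\gamma
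\]
in every step $\ell$. At the first step with width at most $\varepsilon$, we
have $\#S_\ell\le CN(c_1\varepsilon)$. The constants $C$, $c_1$ and $q_0$ are
independent of $g$, $U$ and $\omega$. For problem I with $U=L^2(Q)$ they are
also independent of $\lambda$, provided that the algorithm and $N$ refer to the
variables $(\lambda^{1/4}y,\lambda^{-1/4}p)$ and to
$\kappa_k^2=\lambda^{-1/2}+k\omega\underline\sigma$.
\end{theorem}

\begin{proof}
Let $w=(\eta,\zeta)$. Identity \eqref{eq:identity} gives
$\cJ^*\ge\cL(w)+\langle F_0(w),(y^*-\eta,0)\rangle$. The state $y^*$ minimizes
the convex function $\cL(\cdot,p^*)$, and
$G(p^*)\le G(\zeta)+\langle u(\zeta),p^*-\zeta\rangle$. Hence
\[
\cJ^*=\cL(w^*)\le\cL(\eta,p^*)\le\cL(w)-\langle F_0(w),(0,p^*-\zeta)\rangle .
\]
By (H2), $\|w-w^*\|_W\le\|F_0(w)\|_*/\gamma$, and \eqref{eq:rho} yields the
enclosure. The size estimate is Corollary~\ref{cor:tol} with
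$\delta^2=\gamma\varepsilon/2$. The constants $\gamma=\gamma_0$ and $L$ found
above depend only on $\Omega$, $\lambda$, $\overline\nu$ and
$\overline\sigma/\underline\sigma$.

For the last claim we use the norm of \cite{KKLWZ}. In the scaled variables, the
linear part of $F_0$ is
\[
\lambda^{-1/2}\big(\langle y,z\rangle+\langle p,\chi\rangle\big)
-\langle Az,p\rangle+\langle Ay,\chi\rangle .
\]
For $(z,\chi)=(y-H^*p,\,p+Hy)$ the mixed terms cancel, and \eqref{eq:coerc}
gives (H2) with $\gamma=1/\sqrt3$. The zero order coefficients are bounded by
$\kappa_k^2\overline\sigma/\underline\sigma$. So (H1) holds with a constant that
depends only on $\overline\nu$ and $\overline\sigma/\underline\sigma$.
\end{proof}

\section{Conclusions and outlook}
\label{sec:concl}

For semilinear time-periodic problems satisfying \eqref{eq:f} and (A) or (B), we
have obtained guaranteed minorants and majorants that converge to the global
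minimum for every target. For almost every target, in the sense of
Theorem~\ref{thm:count}, the nonconvexity changes the constants but not the
algebraic rate in terms of unknowns.

Several questions remain open. For exceptional targets we have only proved a
polynomial bound on the number of subproblems. A reluctivity that depends on
$\nabla y$ is not covered, because the nonlinear term is then no longer compact.
The cost of evaluating the nonlinear terms across different meshes has not been
analyzed. Finally, the method has not been tested numerically, and a practical
version will need much sharper values of $n$, $C_1$ and $C_2$ than those given
by the proofs.

\end{document}
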